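# BRACE: The Optimal Instability of Stable Matching with Evolving Preferences under Perishable Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A clearing house must keep a matching stable while the preferences of its $2n$ agents drift unannounced. In each step it may ask one comparison, and $\alpha$ random adjacent swaps occur in the initially uniform lists. Kanade, Leonardos and Magniez posed the problem of minimising the number of blocking pairs in this model and achieved $O(\log^2 n)$. We show that the optimal expected number is $(1+o(1))\alpha/n$, so the matching can be kept exactly stable almost all of the time. The method is to treat each answer as perishable and to select the stable matching that is most likely to survive. We prove: (i) a hazard law, showing that the least perishable stable matching can be destroyed by only $(2+o(1))\sqrt n$ of the possible swaps; (ii) a do-not-probe rule that certifies such a matching from stale ranks and $\sqrt n\,\mathrm{polylog}\,n$ fresh comparisons; (iii) a lower bound of $(1-o(1))\alpha/n$ on the probability of instability, for every algorithm; and (iv) a matching upper bound for **BRACE** (*Balanced Rotations And Certified Evidence*), a deterministic polynomial-time policy. In contrast, any algorithm that tracks the proposer-optimal matching errs with probability $\Omega(1/\log^2 n)$.

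## 1 Introduction

Every two-sided market with strict preferences has a stable matching, and deferred acceptance finds one (Gale and Shapley, 1962). This presumes that the preferences are known and fixed. In the evolving-data model (A. Anagnostopoulos et al., 2011), the input changes while it is being read, and the algorithm learns of a change only by probing.

Kanade et al. (2016) brought stable matching into this model and asked how few blocking pairs can be maintained. They rerun deferred acceptance continually, with a sorting process in the background, and obtain $O(\log^2 n)$ from uniformly random initial lists. They give no lower bound for the problem, and we know of no published improvement.

Our starting point is the theory of *perishable evidence* that C. Anagnostopoulos (2026) developed for peer selection in decentralised learning. There, an option is discounted by the chance that it expires during probing. Old measurements give intervals that widen with age, and a probe is skipped when those intervals already settle the decision.

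A market has many stable matchings. All have zero blocking pairs, but they expire at very different rates. Deferred acceptance returns one that about $n/\ln n$ different swaps would destroy. For a matching that treats the two sides equally, the number is about $2\sqrt n$. That matching takes more proposals to reach, but nearly all of them can be settled from stale data.

**Contribution and scope.** We determine the optimal value of the problem of Kanade et al., including its leading constant.

1. **A hazard law.** We count the swaps that destroy a stable matching, uniformly over all stable matchings of a random market, and construct an asymptotically least perishable one (Section 4).
2. **Drift-safe certification.** Stale ranks and $O(\sqrt n\log^{20}n)$ fresh comparisons determine and certify this matching (Section 5).
3. **A lower bound.** Every algorithm is unstable with probability at least $(1-o(1))\alpha/n$ (Theorem 1).
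4. **An optimal policy.** After a warm-up of $O(n^2\log^2n)$ steps, BRACE has at most $(1+o(1))\alpha/n$ expected blocking pairs at every step. For fixed $k$, it has $k$ or more with probability at most $n^{-k+o(1)}$ (Theorem 2).

Section 8 bounds the cost of favouring one side.

## 2 Related Work

**Evolving data.** The model was introduced for sorting and selection (A. Anagnostopoulos et al., 2011) and extended to graphs (A. Anagnostopoulos et al., 2012). Giakkoupis et al. (2024) give optimal bounds for sorting. Kanade et al. (2016) is the closest work, and we keep their idea of sorting the lists in the background. Maintaining a solution by watching the comparisons that certify it is familiar from kinetic data structures (Basch et al., 1999).

**Robust and incremental matchings.** Mai and Vazirani (2018) compute the stable matching most likely to survive one random error in known lists. Chen et al. (2019) and Boehmer and Boehmer (2024) study robustness to swaps, and Bredereck et al. (2020) adapt a matching after a known change. In our setting the changes must also be discovered.

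**Random markets.** Section 4 uses the integral formula of Knuth (1976), estimates in the manner of Pittel (1989), and rotations (Irving and Leather, 1986). Pittel (1992) proved that the two sides' average ranks have product about $n$ in every stable matching. He also showed that some stable matching has both averages near $\sqrt n$. We rederive these facts because we need superpolynomially small error probabilities, and we add the count of destroying swaps.

**Perishable evidence.** From C. Anagnostopoulos (2026) we take three design principles: selection by survival, certification by drift-aware intervals, and the do-not-probe test. We use none of that paper's theorems.

## 3 The Evolving Stable-Matching Problem

### 3.1 Markets with drifting lists

The two sides are $A$ and $B$, each of size $n$. In a *profile* $\pi$, agent $z$ gives rank $\pi_z(u)$ to each agent $u$ on the other side, with rank 1 the best. We call $(z,u)$ an *entry*. A *comparison* $(z;u,v)$, with $u,v$ unordered, asks which of the two $z$ prefers.

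A pair *blocks* a matching $M$ if each member is unmatched or prefers the other to its partner. A matching with no blocking pair is *stable*, and is then perfect.

The profile $\pi^0$ is uniformly random. In step $t$ the algorithm asks one comparison and outputs a matching $M_t$. Then $\alpha$ *events* occur, giving $\pi^t$, where $\alpha\ge1$ is a fixed integer. Each event picks a uniform agent and swaps a uniform pair of adjacent entries in its list. Every $\pi^t$ is therefore uniform.

Let $\mathrm{bp}_t$ be the number of pairs that block $M_t$ in $\pi^t$. Judging $M_t$ before the events of step $t$ would change only lower-order terms.

Throughout, $n$ is large and
$$L=\ln n,\qquad p=\frac1{2n(n-1)}.$$
*With overwhelming probability* (w.o.p.) means with probability $1-n^{-\omega(1)}$.

### 3.2 Perishable comparisons

Given the past, an event reverses a given comparison with probability $p$ if its entries are adjacent, and never otherwise. It moves a given entry with probability at most $2p$.

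**Definition 1 (Critical agents).** Let $M$ be stable, and let $z^+$ be the agent just after $M(z)$ in the list of $z$, if there is one. Agent $z$ is *critical* if $z^+$ prefers $z$ to $M(z^+)$. Its *critical comparison* is $(z;M(z),z^+)$. We write $K(M)$ for the number of critical agents.

**Lemma 1 (One-swap survival).** *One swap gives a stable matching exactly one blocking pair if it reverses a critical comparison, and none otherwise.*

*Proof.* A swap in the list of $z$ changes one comparison. It can create a blocking pair only by moving some $u$ ahead of $M(z)$, which forces $u=z^+$. The pair $\{z,z^+\}$ then blocks exactly when $z$ was critical. ∎

Thus $pK(M)$ is the hazard of $M$ per event.

## 4 The Hazard of a Stable Matching

### 4.1 Scores and regularity

Generate a uniform profile from independent uniform scores $X_{ab},Y_{ab}\in[0,1]$. Agent $a$ ranks $B$ by increasing $X_{ab}$, and $b$ ranks $A$ by increasing $Y_{ab}$. For a perfect matching $M$ put
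$$x_a=X_{a,M(a)},\qquad y_b=Y_{M(b),b},\qquad S=\sum_ax_a,\qquad T=\sum_by_b .$$
Call $(x,y)$ *regular* if
$$|ST-n|\le\sqrt n\,L,\qquad \max_a x_a\le SL^2/n,\qquad \max_b y_b\le TL^2/n. \tag{1}$$

**Lemma 2 (Regularity).** *The expected number of stable matchings is at most $8n^2$. The expected number that violate (1) is $n^{-\omega(1)}$.*

*Proof.* Label both sides $1,\dots,n$ so that $M$ is the identity. Given $(x,y)$, it is stable with probability $\prod_{i\ne j}(1-x_iy_j)$.

Let $\lambda=\|x\|_2\|y\|_2$. By Cauchy–Schwarz, $\sum_i(x_iy_i+x_i^2y_i^2/2)\le3\lambda/2$. Since $1-v\le e^{-v-v^2/2}$ on $[0,1]$,
$$\prod_{i\ne j}(1-x_iy_j)\le e^{-ST-\lambda^2/2+3\lambda/2}\le4e^{-ST}.$$

Write $x=S\xi$ and $y=T\eta$. Then $dx=\frac{S^{n-1}}{(n-1)!}\,dS\,d\nu(\xi)$, where $\nu$ is the uniform law on the simplex, and likewise for $y$. Enlarge the domain to all $\xi,\eta$ and all $S,T\le n$, and substitute $U=ST$. The integral over $S$ is
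$$\int_{U/n}^n\frac{dS}{S}=\ln\frac{n^2}{U}\le \frac{n^2}{U}.$$
Sum over the $n!$ matchings. The expected number of stable ones with $(U,\xi,\eta)$ in a set $D$ is at most
$$\frac{4n^3}{n-1}\int_D\frac{U^{n-2}e^{-U}}{(n-2)!}\,dU\,d\nu(\xi)\,d\nu(\eta).$$

The prefactor is at most $8n^2$. The integral is a probability under which $U$ is a sum of $n-1$ independent standard exponentials. Under this law, $\Pr(|U-n|>\sqrt nL)\le e^{-\Omega(L^2)}$ and $\Pr(\xi_i>L^2/n)=(1-L^2/n)^{n-1}\le e^{-L^2/2}$. The same holds for $\eta_j$. ∎

Consequently, to prove that w.o.p. *every* stable matching has a property, it suffices to take $M$ to be the identity, condition on a regular $(x,y)$ and on stability, and bound the failure probability uniformly by $n^{-\omega(1)}$.

Under this conditioning the pairs $(X_{ij},Y_{ij})$, $i\ne j$, are independent. Each has density $1/(1-x_iy_j)$ on the unit square with $[0,x_i)\times[0,y_j)$ removed. By (1), $x_iy_j\le\theta:=2L^4/n$.

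### 4.2 The hazard law

**Lemma 3 (Hazard and ranks).** *W.o.p., uniformly over all stable matchings $M$:*

*(a) $K(M)=(1+o(1))(S+T)$.*

*(b) Agents of $A$ rank their partners at most $3(S+1)L^2$, and agents of $B$ at most $3(T+1)L^2$.*

*(c) $S\le(1+o(1))\bar r+3$, where $\bar r$ is the average rank that agents of $A$ give their partners.*

*Proof.* Condition as above.

(a) Agent $i\in A$ is critical if the $j$ with the smallest $X_{ij}>x_i$ has $Y_{ij}<y_j$. Integrating over $v=X_{ij}-x_i$ bounds the probability of this by
$$\sum_{j\ne i}\frac{y_j}{1-\theta}\int_0^1(1-v)^{n-2}\,dv\le\frac{T}{(1-\theta)(n-1)}.$$

In the other direction, $\Pr(X_{ij}>x_i,\,Y_{ij}<y_j)\ge(1-x_i)y_j$. Given the $Y$-scores and the set $\{j:X_{ij}>x_i\}$, the order of this set is uniform. So $i$ is critical with probability at least $(1-x_i)(T-1)/n$.

As $ST\le2n$, the mean number of critical agents in $A$ lies between $T-3$ and $(1+o(1))T$. Their indicators depend on different rows and are independent. Since $S+T\ge2\sqrt{ST}\ge\sqrt n$, Bernstein's inequality puts the count within $L\sqrt{S+T}=o(S+T)$ of its mean w.o.p. The same argument applies to $B$, with $S$ in place of $T$.

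(b) The rank that $i$ gives its partner is $1+\sum_{j\ne i}\mathbf 1\{X_{ij}<x_i\}$. The indicators are independent, with means in $[x_i(1-y_j),\,x_i]$. These means sum to at most $nx_i\le SL^2$, so Chernoff's bound gives the claim. The case of $B$ is symmetric.

(c) Summed over all $i\ne j$, these indicators have mean at least $S(n-1-T)\ge n(S-3)$ and variance at most $nS$. Hence w.o.p. $\bar r\ge S-2-L\sqrt{(S+1)/n}$, which implies (c). ∎

### 4.3 A least perishable matching

For a stable $M$ and $a\in A$, let $\varphi(a)$ be the first agent after $M(a)$ in the list of $a$ who prefers $a$ to its own partner, if there is one. A *rotation* is a cycle of the partial map $a\mapsto M(\varphi(a))$. *Eliminating* it matches each of its members $a$ to $\varphi(a)$.

The result is stable. Indeed, agents of $B$ only improve, and those affected improve strictly. Anyone whom $a$ prefers to its new partner either is its former partner, who has strictly improved, or already preferred its own partner to $a$.

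**Lemma 4 (Small steps).** *W.o.p., in every stable matching, eliminating any rotation lowers $T$ to a value in $[(1-L^3/\sqrt n)T,\,T)$, and a rotation exists if $T\ge L^3$. The same holds with the sides exchanged.*

*Proof.* Condition as before. The values $\varphi(i)$ are independent, and
$$\Pr(\varphi(i)=j)\le\frac{y_j}{1-\theta}\int_0^\infty e^{-v(T-y_i-y_j)}\,dv\le(1+2\theta)\frac{y_j}{T}.$$

By Maclaurin's inequality, the $k$th elementary symmetric polynomial of $(y_j/T)_j$ is at most $\binom nk n^{-k}$. The expected number of rotations of length $k$ is therefore at most
$$(k-1)!\,(1+2\theta)^k\binom nk n^{-k}\le\exp\Bigl(2\theta k-\frac{k(k-1)}{2n}\Bigr).$$
For $k\ge\sqrt nL$ this is at most $e^{-L^2/4}$. By (1), a shorter rotation lowers $T$ by at most $\sqrt nL\cdot TL^2/n$.

If $T\ge L^3$, then $x_i\le2L^2/T\le1/2$. So $\varphi(i)$ is undefined with probability at most $e^{-(T-1)/2}$. W.o.p. the map is defined everywhere, and then it has a cycle. ∎

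Put $R=\lceil\sqrt nL^3\rceil$. Call a pair *$k$-short* if each member ranks the other at most $k$.

**Definition 2 (Selection rule).** Run deferred acceptance on the $R$-short pairs, with $A$ proposing. If the outcome is not perfect, $M^\star(\pi)$ is undefined. Otherwise, while some rotation has only $R$-short new pairs, eliminate the lexicographically first such rotation. Let $M^\star(\pi)$ be the first visited matching with the smallest $K$.

A pair that blocks a perfect matching of $R$-short pairs is itself $R$-short. Hence every visited matching is stable for the full profile.

**Proposition 1 (Minimum hazard).** *There is a sequence $\varepsilon_n\to0$ such that, w.o.p., every stable matching has $K\ge(2-\varepsilon_n)\sqrt n$, and $M^\star(\pi)$ is defined and has $K\le(2+\varepsilon_n)\sqrt n$.*

*Proof.* Work on the events of Lemmas 2–4. The lower bound follows from Lemma 3(a), $S+T\ge2\sqrt{ST}$ and (1).

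Start from any stable matching and eliminate rotations with the sides exchanged until $S<L^3$. Then $T>4\sqrt n$. Now eliminate ordinary rotations until $T\le4\sqrt n$ for the first time. The resulting matching $M'$ has $T\ge2\sqrt n$ and $S\le\frac23\sqrt n$. By Lemma 3(b), its pairs are $R$-short.

Deferred acceptance gives each proposer a partner at least as good as in any stable matching of the same instance (Gale and Shapley, 1962). Comparing with $M'$, the first matching in Definition 2 is perfect and has $S\le\frac23\sqrt n$. Hence it has $T>\sqrt n$.

Whenever the current matching has $T>\sqrt n$, it has a rotation. Eliminating it leaves $T\ge\sqrt n/2$ and $S\le4\sqrt n$. Ranks on side $A$ then stay at most $R$ by Lemma 3(b), and those on side $B$ improve. So the walk continues at least until $T\le\sqrt n$.

At the first such matching, both $T$ and $S$ are $(1+o(1))\sqrt n$. Lemma 3(a) completes the proof. ∎

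The *digest* of $\pi$ records:

- the $(R+1)$-short pairs, and which of them are $R$-short;
- the relative order of their entries in each list;
- which of these entries are adjacent in the full list.

The digest determines $M^\star(\pi)$ and its critical comparisons in polynomial time. To see this, consider a visited matching. Any $b$ with $\pi_a(b)\le R$ who prefers $a$ to its partner forms an $R$-short pair with $a$, so the eligible rotations are visible. For critical $z$ the pair $\{z,z^+\}$ is $(R+1)$-short, so the critical comparisons are visible too. The walk has at most $n^2$ steps.

## 5 Drift-Safe Certification

### 5.1 Drift-aware rank intervals

Put
$$\ell=\lceil L\rceil,\qquad h=\lceil L^5\rceil,\qquad P=2\ell n^2\lceil\log_2n\rceil .$$
A *table* $\rho$ is an estimated profile. It is *accurate* for $\pi$ if $|\rho_z(u)-\pi_z(u)|\le h$ for every entry. Using one step in $\ell$, mergesort produces a table within $P$ steps.

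**Lemma 5 (Accuracy of a stale table).** *W.o.p. this table is accurate for every profile that occurs in the $4P$ steps after sorting starts, including profiles between the events of one step.*

*Proof.* Over these steps, the number of moves of an entry is dominated by $\mathrm{Bin}(4\alpha P,2p)$, whose mean is $O(L^2)$. So w.o.p. no entry moves more than $L^3$ times.

Fix a list, and let $r$ denote its ranks at the start. Every answer "$u$ before $v$" implies $r(u)\le r(v)+2L^3$. Call a sequence *$D$-sorted* if $r(u)\le r(v)+D$ whenever $u$ precedes $v$.

Merging two $D$-sorted sequences gives a $(D+2L^3)$-sorted one. Indeed, if $u$ is output before an element $v$ of the other sequence, then $u$ beat $v$ or a predecessor of $v$. So the output is $D$-sorted with $D=2L^3\lceil\log_2n\rceil$.

In the output, everything before $u$ has rank at most $r(u)+D$, and everything after it has rank at least $r(u)-D$. The position of $u$ is therefore within $D$ of $r(u)$. Finally, $D+L^3\le h$. ∎

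### 5.2 A do-not-probe rule

Call an entry $(z,u)$ of a $2R$-short pair *crowded* if $\pi_z(u)$ is within $5h$ of $R$, or within $5h$ of $\pi_z(v)$ for another $2R$-short pair $\{z,v\}$. Put $q=\lceil\sqrt nL^{15}\rceil$.

**Lemma 6 (Few overlaps).** *W.o.p. a uniform profile has at most $q$ crowded entries.*

*Proof.* By symmetry, consider only the lists of $A$. Let $\beta=4R/n$. By Chernoff's bound, w.o.p. $\pi_b(a)\le2R$ implies $Y_{ab}\le\beta$ for all $a,b$.

Mark position $k\le2R$ in the list of $a$ if its occupant $b$ has $Y_{ab}\le\beta$. Given the $X$-scores, the marks are independent with probability $\beta$. The number of marks within $5h$ of position $R$ is $O(hR)$ w.o.p.

Fix $1\le d\le5h$, and split the position pairs $\{k,k+d\}$ into two families by the parity of $\lfloor k/d\rfloor$. Within a family the pairs are disjoint. So the number of doubly marked pairs in a family, over all lists, is binomial with mean at most $2nR\beta^2=\Theta(\sqrt nL^9)$. W.o.p. it is at most twice this bound.

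Summing over $d$ and the two families gives $O(\sqrt nL^{14})$ crowded entries. ∎

Call a profile *typical* if it satisfies the conclusions of Proposition 1 and Lemma 6.

Given a table $\rho$, a pair is a *candidate* if both of its table ranks are at most $R+3h$. An entry $(z,u)$ of a candidate is *contested* if $\rho_z(u)\ge R-h$, or if another candidate $\{z,v\}$ has $|\rho_z(u)-\rho_z(v)|\le2h+1$. The *watch list* is
$$\mathcal Q(\rho)=\{(z;u,v):\ (z,u)\text{ is contested and }0<|\rho_z(u)-\rho_z(v)|\le2h\}.$$

A perfect matching $M$ is *certified* by $\rho$ and a set of answers if every pair outside $M$ can be written as $\{z,u\}$ so that one of the following holds:

- $\rho_z(u)>\rho_z(M(z))+2h$;
- $(z;M(z),u)\in\mathcal Q(\rho)$, and its answer favours $M(z)$.

**Proposition 2 (The watch list suffices).** *Let $\rho$ be accurate for $\pi$. Then $\rho$ and the outcomes of $\mathcal Q(\rho)$ in $\pi$ determine the digest of $\pi$ in polynomial time. They certify $M^\star(\pi)$ whenever it is defined. If $\pi$ is typical, then $|\mathcal Q(\rho)|\le4hq$.*

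*Proof.* Entries whose table ranks differ by more than $2h$ are truly in table order. The outcomes therefore give the exact rank of every contested entry.

An uncontested entry of a candidate has true rank below $R$. It lies at true distance at least 2, in a known direction, from every other candidate entry in its list. Since every $(R+1)$-short pair is a candidate, the digest is determined.

The pairs of $M=M^\star(\pi)$ have table ranks at most $R+h$. A pair that is not a candidate thus meets the first certification condition. A candidate outside $M$ has, by stability, a member $z$ who prefers $M(z)$ to the other member $u$. If the two table ranks differ by more than $2h$, the first condition holds. Otherwise the second does.

Finally, candidates are $2R$-short and contested entries are crowded. Each contested entry contributes at most $4h$ comparisons. ∎

## 6 The Price of Ageing Evidence

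Only one comparison can be refreshed per step. The ages of $m$ critical comparisons must therefore sum to at least about $m^2/2$.

**Lemma 7 (Ageing).** *Let $m\to\infty$, $m=o(n)$ and $t\ge m$. Condition on an algorithm's coins and on the history up to time $t-m$. Let $M^\circ$ be what it would output at time $t$ if the lists were frozen from time $t-m$ on. Then $M_t=M^\circ$ with probability $1-o(1)$. If $M^\circ$ is unstable for $\pi^{t-m}$, or is stable with $K(M^\circ)\ge m$, then*
$$\Pr(\mathrm{bp}_t\ge1)\ge(1-o(1))\frac{\alpha m^2}{4n^2}.$$

*Proof.* The frozen run asks $m$ comparisons, which involve at most $2m$ entries. Any fixed set of $O(m)$ entries stays unmoved through the $\alpha m$ events with probability $1-O(m^2p)=1-o(1)$. This proves the first claim. It also settles the case of unstable $M^\circ$, once we add the at most four entries that witness a blocking pair.

Otherwise choose $m$ critical agents. Let $\mathcal E$ consist of the entries queried in the frozen run and, for each chosen $z$, the entries
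$$(z,M^\circ(z)),\quad(z,z^+),\quad(z^+,z),\quad(z^+,M^\circ(z^+)).$$
Then $|\mathcal E|\le6m$.

Take a chosen critical comparison $c$, and one of the $\alpha m$ events, $s$, after which the frozen run never asks $c$. Let $F_{c,s}$ be the outcome that $s$ reverses $c$ and none of the other events moves an entry of $\mathcal E$. These outcomes are disjoint. Each has probability at least
$$p(1-12mp)^{\alpha m}=(1-o(1))p.$$

On $F_{c,s}$ the algorithm receives the same answers as in the frozen run. It outputs $M^\circ$, which the corresponding pair $\{z,z^+\}$ blocks at time $t$.

Distinct comparisons are last asked in distinct steps, if at all. So there are at least $\alpha(1+2+\dots+m)$ choices of $(c,s)$. Summing their probabilities gives the bound. ∎

**Theorem 1 (Unavoidable instability).** *For every algorithm, even a randomised one with unlimited computation, and every $t\ge2\sqrt n$,*
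$$\mathbb E[\mathrm{bp}_t]\ge\Pr(\mathrm{bp}_t\ge1)\ge(1-o(1))\frac{\alpha}{n}.$$

*Proof.* Take $m=\lfloor(2-\varepsilon_n)\sqrt n\rfloor$. By Proposition 1, w.o.p. every stable matching of $\pi^{t-m}$ has $K\ge m$. Apply Lemma 7. ∎

## 7 The Induced Policy

BRACE refreshes its evidence at three speeds. It re-sorts the lists slowly, sweeps the watch list faster, and spends almost all of its queries on the critical comparisons of its *incumbent* matching.

Time is divided into epochs of $P$ steps. Table $\rho^{(e)}$ is built in epoch $e$, swept in epochs $e+1$ and $e+2$, and *active* in epoch $e+2$. A *cache* holds the latest answer to each comparison.

> **Algorithm 1: BRACE at step $t$**
>
> 1. **Sort.** If $t\equiv0\pmod\ell$, ask the next mergesort comparison for the current epoch's table.
> 2. **Sweep.** If $t\equiv1$ or $2\pmod\ell$, take respectively the odd-numbered or even-numbered table among those of the previous two epochs. Ask the next comparison of its watch list, in cyclic order.
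> 3. **Guard.** Otherwise, let this be the $j$th guard step overall. Ask $c_{j\bmod K}$, where $c_0,\dots,c_{K-1}$ are the incumbent's stored critical comparisons in lexicographic order.
> 4. **Select.** Apply Proposition 2 and Definition 2 to the active table and the cache, treating the cached answers as current. Cut off the computation at its polynomial time bound.
> 5. **Certify.** If this returns a matching certified by the active table and the cache, adopt it as the incumbent and store its critical comparisons. Otherwise keep the incumbent.
> 6. Output the incumbent.

The initial incumbent is arbitrary. An instruction whose data do not exist is skipped.

**Theorem 2 (Optimality of BRACE).** *Uniformly over $t\ge3P$, BRACE satisfies*
$$\mathbb E[\mathrm{bp}_t]\le(1+o(1))\frac{\alpha}{n},$$
*and $\Pr(\mathrm{bp}_t\ge k)\le n^{-k+o(1)}$ for every fixed $k\ge1$.*

*Proof.* Put $w=4hq\ell=n^{1/2+o(1)}$ and $t_0=t-kw$. Divide $I=(t_0,t]$ into $k$ blocks of $w$ steps. At most two tables are active during $I$, and they are complete by time $t_0$. Let $\mathcal Q$ be the union of their watch lists.

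Let $\mathcal G$ be the event that $\pi^{t_0},\dots,\pi^t$ are typical and that these tables are accurate for every profile from $t_0$ to $t$, including intermediate ones. By Proposition 1 and Lemmas 5 and 6, $\mathcal G$ holds w.o.p. Since $\mathrm{bp}_t\le n^2$, its complement is negligible.

Condition on a history up to $t_0$ in which $\pi^{t_0}$ is typical and the tables are accurate for it. Then $|\mathcal Q|\le8hq$. At every step of $I$, each comparison on the active watch list has been asked within the last $w$ steps.

Call an event in $I$ a *hit* if it reverses a comparison of $\mathcal Q$, and let $N$ count the hits. For every $j\ge1$,
$$\Pr(N\ge j)\le\mu^j,\qquad\text{where }\mu=\alpha kw\cdot8hq\cdot p=n^{-1+o(1)}. \tag{2}$$
The pathwise claims below are made on $\mathcal G$.

*Tail bound.* At the end of a block without hits, the cache is correct on the active watch list. By Proposition 2, BRACE then adopts $M^\star$ of the current profile.

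If $N<k$, such a block exists. So $M_t$ was certified by an accurate table and by answers obtained during $I$. A pair that meets the first certification condition cannot block. Each blocking pair therefore has its own comparison in $\mathcal Q$ that has been reversed since it was answered. Hence
$$N<k\ \Longrightarrow\ \mathrm{bp}_t\le N. \tag{3}$$
With (2), this proves the tail bound.

*Expectation.* Take $k=4$. By (2) and (3), the case $N\ge2$ contributes at most $3\mu^2+n^2\mu^4=o(1/n)$. If the last block has no hit, $M_t$ is stable. It remains to treat a single hit, on a comparison $c$, in a step $\tau>t-w$.

Let $M=M^\star(\pi^{t_0})$, with critical comparisons $c_0,\dots,c_{K-1}$. From time $t_0+w$ until $c$ is first asked after the hit, the cache agrees with $\pi^{t_0}$ on the active watch list. Throughout that period the incumbent is $M$, with these critical comparisons. This remains true if the active table changes, because $M^\star$ depends only on the digest.

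If $c$ is asked in $(\tau,t]$, the cache is correct on the active watch list at time $t$, and $M_t$ is stable.

Otherwise $M_t=M$. Let $\pi^-$ and $\pi^+$ be the profiles just before and just after the hit. By Proposition 2, $\pi^-$ has the digest of $\pi^{t_0}$, and $\pi^+$ has the digest of $\pi^t$. In particular, $M$ is stable for $\pi^-$ with the same critical comparisons.

The pairs of $M$ are $(R+1)$-short in $\pi^+$, so the digest of $\pi^+$ determines which pairs block $M$. These are therefore the same in $\pi^+$ and $\pi^t$. By Lemma 1 there is at most one, and there is none unless $c=c_i$ for some $i$.

Let $g_i$ be the last guard step up to $t$ whose index is congruent to $i$ modulo $K$. It is determined at time $t_0$. If $c=c_i$ and $\tau<g_i$, then $c$ is asked again by step $g_i$. So instability requires that some $c_i$ is reversed during $[g_i,t]$. This has probability at most
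$$\alpha p\sum_{i=0}^{K-1}(t-g_i+1).$$

The $g_i$ are the last $K$ guard steps, and any $\ell$ consecutive steps contain $\ell-3$ guard steps. Since $K\le(2+\varepsilon_n)\sqrt n$,
$$\sum_{i=0}^{K-1}(t-g_i+1)\le\sum_{j=1}^K\Bigl(\frac{j\ell}{\ell-3}+\ell\Bigr)\le(2+o(1))\,n .$$
Multiplying by $\alpha p$ gives $(1+o(1))\alpha/n$. ∎

**Remark 1.** The warm-up $3P=O(n^2\log^2n)$ exceeds that of Kanade et al. by a logarithmic factor. With a constant $\ell\ge4$, the same proof gives their warm-up $O(n^2\log n)$ and the bound $\bigl(\frac{\ell}{\ell-3}+o(1)\bigr)\alpha/n$.

## 8 Special Cases and Limits

**Corollary 1 (Cost of favouring one side).** *Let $r\to\infty$ with $r\le\sqrt n$, and let $t\ge n$. For every algorithm, the probability that $M_t$ fails to be a stable matching of $\pi^t$ with $\bar r\le r$ is at least*
$$(1-o(1))\,\frac{\alpha\,(r+n/r)^2}{4n^2}.$$

*Proof.* By Lemma 3 and (1), w.o.p. every stable matching with $\bar r\le r+1$ has $S\le(1+o(1))r$. Since $S+n/S$ decreases on $(0,\sqrt n]$, each such matching has $K\ge m$, for a suitable integer $m=(1-o(1))(r+n/r)=o(n)$.

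Lemma 7 gives the bound unless $M^\circ$ is stable with $\bar r>r+1$. In that case $M_t=M^\circ$ with probability $1-o(1)$, and the average rank of $M^\circ$ at time $t$ exceeds $r+1-\alpha m/n>r$. ∎

**Corollary 2 (Proposer-optimal limit).** *For $t\ge n$, the output of every algorithm differs from the $A$-optimal stable matching of $\pi^t$ with probability at least $(1-o(1))\alpha/(4\ln^2n)$.*

*Proof.* For that matching, $n\bar r$ is the number of proposals in deferred acceptance. This is stochastically dominated by the time to collect $n$ coupons (Wilson, 1972). Hence $\bar r>L+\sqrt L$ with probability $O(e^{-\sqrt L})=o(L^{-2})$. Apply Corollary 1 with $r=L+\sqrt L$. ∎

**Corollary 3 (Drift-free limit).** *W.o.p. a uniform profile has the following property: given any accurate table, $O(\sqrt n\log^{20}n)$ non-adaptive comparisons suffice to find a stable matching.*

*Proof.* Apply Proposition 2 to a typical profile. ∎

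## 9 Discussion

Hazard enters the optimal value twice. A matching with $K$ critical comparisons is destroyed at rate $\alpha pK$, and the damage goes unnoticed for about $K/2$ steps. The product $\alpha pK^2/2$ is smallest when the two sides have equal average ranks. Repair adds nothing to first order, because the cached digest already contains a replacement.

The results concern uniform initial lists, uniform swaps and constant $\alpha$, as in the main theorem of Kanade et al. They are asymptotic. We have not optimised the logarithmic factors in the watch list, and the lower-order terms are small only for very large $n$. Corollaries 1 and 2 are lower bounds, and we do not prove that they are attained away from the balanced case.

## 10 Conclusion

The optimal expected number of blocking pairs in stable matching with evolving preferences is $(1+o(1))\alpha/n$, and so is the optimal probability of instability. The previous bound was $O(\log^2n)$. A deterministic policy attains the optimum by selecting a stable matching of asymptotically least hazard and directing almost all of its probes to the comparisons whose reversal would destroy it.
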